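# Discriminating Traces with Noisy Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** How often must each execution of a program be timed before its running time can be explained efficiently? We study this question for the conjunctive discriminants of Tizpaz-Niari et al., which assign one conjunction of trace predicates to each running time. For a broad class of timing noise, we show that one Fourier-analytic quantity decides whether a polynomial-time statistical query learner exists. Suppose there are $m$ predicates, at least $\ln m$ running times spaced at least $\Delta$ apart, and Gaussian noise of variance $\sigma^2$. One measurement per trace then suffices statistically, yet efficient learning from $M$ measurements per trace is possible if and only if $\sigma^2/(M\Delta^2)=O(\log m)$. For exponential delays, the answer is not monotone in $M$: averaging repeated measurements can turn a tractable problem into an intractable one.

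## 1 Introduction

A conjunctive discriminant explains the running time of a program by a list of rules, such as "if both of these methods are called, the run takes 15 seconds". Each running time has exactly one rule. Tizpaz-Niari et al. [1] introduced these discriminants to debug timing side channels. Since clocks are noisy, they time each input ten times, treat the result as Gaussian, and cluster the averages into labels. How many repetitions are really needed? Is averaging them always harmless?

The NP-hardness theorem of [1] does not settle this, because its label distributions are chosen by an adversary. We ask what happens when the program really follows a discriminant and the only obstacle is the clock. With exact times the problem is easy. With noisy times, neighboring labels blur together, and a group of labels is described by a disjunction of conjunctions.

We identify how much blur an efficient learner can undo. Our contributions are the following.

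- We define the *blur* $H$ of a noise distribution and prove an unconditional superpolynomial lower bound for statistical query learners when $H/\log m$ and the number of labels both tend to infinity (Section 3). It holds even if the running times are known and the learner may output any hypothesis.
- We give a learner whose cost is polynomial in $e^H$ and the problem size (Section 4). It finds the running times, the conjunctions and their order under any distribution of traces. Thus $H=O(\log m)$ is the exact condition for efficient learning by statistical queries.
- We derive the required number of measurements for three noise models (Section 5).

Throughout, the noise is assumed to be independent of the trace and to have a known distribution.

## 2 Explaining Noisy Timings: An Example

**Hiding a Predicate.** Let a program take time $j\in\{0,\dots,D\}$ with probability $2^{-D}\binom Dj$, and let a predicate $p$ hold exactly when $j$ is even. Let $g$ be the noise density and put $\nabla g=g-g(\cdot-1)$. The densities of the measured time on the events $p$ and $\neg p$ differ by $2^{-D}\nabla^Dg$. For a wide Gaussian and large $D$, this difference is tiny.

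This is not yet a hard instance. Two predicates that alternate in this way always agree or always disagree, which is visible without a clock. We must hide all small sets of predicates at once, while every label remains defined by a conjunction.

**Recovering a Predicate.** Let $y=t(x)+\xi$ be the measured time of a trace $x$, and write $\hat\xi(\omega)=\mathbb E e^{i\omega\xi}$. For every set $E$ of traces,

$$\mathbb E\big[1_E(x)e^{i\omega y}\big]=\hat\xi(\omega)\,\mathbb E\big[1_E(x)e^{i\omega t(x)}\big].\tag{1}$$

So an analyst can remove the noise at every frequency where $|\hat\xi|$ is not too small, without knowing the label of any single trace. We show that no statistical query method is efficient on more noise distributions than this one.

## 3 Noisy Trace-Set Discrimination Problem

A trace is a valuation $x\in\{\pm1\}^m$ of predicates $p_1,\dots,p_m$, where $+1$ means true. We choose the unit of time so that $\Delta=1$.

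**Definition 1 (Timed Discriminants).** A *conjunctive discriminant* is a list $\langle\varphi_1,\dots,\varphi_n\rangle$ of monotone conjunctions with $\varphi_n=\texttt{true}$. The *label* of $x$ is the least $j$ with $x\models\varphi_j$. A *timed discriminant* also has times $t_1,\dots,t_n$, and $t(x)$ denotes the time of the label of $x$.

**Definition 2 (Learning Problem).** The target is a timed discriminant with at most $K$ labels, whose times lie in $[0,B]$ and are at least $1$ apart. We assume $K\le B$. An observation is $(x,t(x)+\xi)$, where $x$ has an arbitrary unknown distribution and $\xi$ is independent noise. The *error* of a hypothesis $h$ is $\Pr[\,|h(x)-t(x)|\ge1/2\,]$.

A *statistical query* (SQ) learner [2] submits functions $q(x,y)\in[-1,1]$ and receives their expectations up to an adversarial error $\tau$, the *tolerance*. Its *cost* is the maximum of its running time, its number of queries and $1/\tau$. It is *efficient* if it reaches error $\varepsilon$ with probability $2/3$ at cost $\mathrm{poly}(m,1/\varepsilon)$. By Hoeffding's inequality, it can then be run on polynomially many observations.

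### 3.1 Noise and Blur

We assume that $\xi$ is *self-decomposable*: for every $c\in(0,1)$, it has the law of $c\xi$ plus an independent variable. This class contains the Gaussian, exponential, gamma, Laplace, stable and log-normal laws, and it is closed under averaging independent copies. Put $\eta(\omega)=-\ln|\hat\xi(\omega)|$. We use three known facts [3, §§15, 27, 53], [4].

- **(N1)** The function $\eta$ is finite, even and nondecreasing on $[0,\infty)$, and $\eta(l\omega)\le l^2\eta(\omega)$ for integers $l\geq 1$.
- **(N2)** For every $D\geq1$, the variable $\xi$ is a sum of $D$ i.i.d. self-decomposable variables.
- **(N3)** A nonconstant self-decomposable variable has a unimodal density.

The last inequality in (N1) follows from the Lévy–Khintchine formula and $1-\cos lu\le l^2(1-\cos u)$.

**Definition 3 (Blur).** The *blur* of $\xi$ for $K$ labels is

$$H_K=\min_{0<\omega\le1}\big(K\ln(1/\omega)+\eta(\omega)\big).$$

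The first term is the price of separating $K$ times using only frequencies up to $\omega$. The second is the price of removing the noise at those frequencies. The learner is given $H_K$ and a minimizer, and it can evaluate $\hat\xi$.

**Theorem 1.** *Let $K\le B\le m^{O(1)}$ and the self-decomposable noise $\xi$ depend on $m$. An efficient SQ learner exists if and only if $H_K=O(\log m)$.*

We finish the proof in Section 4.2. We first record how the blur depends on $K$.

**Lemma 1.** *For $1\le D\le K$, we have $H_D\ge(D/K)H_K$ and $H_K\le\eta(1)\le4H_De^{2H_D/D}$.*

*Proof.* The first two inequalities follow from the definition. If $\omega$ attains $H_D$, then $\eta(\omega)\le H_D$ and $1/\omega\le e^{H_D/D}$. By (N1), $\eta(1)\le\lceil1/\omega\rceil^2\eta(\omega)\le4\eta(\omega)/\omega^2$. ∎

In particular, when $K\ge\ln m$, the condition of Theorem 1 reads $|\hat\xi(1)|\ge m^{-O(1)}$.

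Both directions of the proof use the Fejér kernel

$$\kappa_a(u)=\Big(\frac{\sin(au/2)}{au/2}\Big)^2=\frac1a\int_{-a}^a\Big(1-\frac{|\omega|}a\Big)e^{i\omega u}\,d\omega .$$

It satisfies $\kappa_a(u)\le4/(au)^2$ and $1-\kappa_a(u)\ge\min\{1,(au)^2\}/13$. Also, $\kappa_1\ge0.9$ on $[-1,1]$.

### 3.2 Hardness of Learning

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $r\ge1$ be an integer with*

$$\min\{m,\;K,\;H_K/\ln m\}\ge2^{Cr}.$$

*Every SQ learner that reaches error at most $0.99$ with probability at least $1/2$ makes more than $m^{r/10}$ queries or uses tolerance below $m^{-r/10}$. This holds even for targets with known times $1,\dots,n$ and pairwise disjoint conjunctions of at most $4r+2$ predicates.*

We first show that the noise erases sequences with many vanishing moments. We then build traces in which every small product of predicates, viewed as a function of the label, gives such a sequence.

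**Lemma 2.** *Let $\xi$ be nonconstant and $1\le D<n$. Let $a\in\mathbb R^n$ satisfy $\sum_j|a_j|\le1$ and $\sum_ja_jj^l=0$ for $0\le l<D$. For every measurable $f:\mathbb R\to[-1,1]$,*

$$\Big|\sum_ja_j\,\mathbb Ef(j+\xi)\Big|\le(25n/D)^De^{-H_D/2}.$$

*Proof.* The polynomial $\sum_ja_jz^j$ equals $(1-z)^D\sum_jb_jz^j$, where the quotient has degree at most $n-D$. Expanding $(1-z)^{-D}$ gives

$$\sum_j|b_j|\le\sum_{l=0}^{n-D}\binom{l+D-1}{D-1}=\binom nD\le(en/D)^D.$$

By (N2) and (N3), $\xi$ is a sum of $D$ copies of a variable $\zeta$ with a unimodal density $g$. The signed measure $\sum_ja_j\mathrm{Law}(j+\xi)$ is the convolution of $b$ with $D$ copies of $\nabla g$. Since $9e<25$, it suffices to prove $\|\nabla g\|_1\le9\sqrt\theta$, where $\theta=e^{-H_D/D}$.

For fixed $u$, the sequence $(g(u+l))_{l\in\mathbb Z}$ rises and then falls. Its total variation is at most twice its maximum, which is attained within distance $1$ of a mode $u_0$. Integrating over $u\in[0,1)$ gives

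$$\|\nabla g\|_1\le2\Pr[|\zeta-u_0|\le1]\le\frac2{0.9}\mathbb E\kappa_1(\zeta-u_0)\le\frac4{0.9}\int_0^1e^{-\eta(\omega)/D}d\omega .$$

By Definition 3, the integrand is at most $\min\{1,\theta/\omega\}\le\sqrt{\theta/\omega}$. The integral is therefore at most $2\sqrt\theta$. ∎

Next we choose the probabilities of the labels.

**Lemma 3.** *For $1\le D\le n$, there is a positive probability vector $\pi\in\mathbb R^n$ such that the orthogonal projection $\Pi$ onto*

$$V=\{(\pi_jf(j))_{j\le n}: f\text{ a polynomial of degree}<D\}$$

*has all diagonal entries equal to $D/n$. Moreover, $\max_j\pi_j\le D/n$.*

*Proof.* Forster's theorem [5] states the following. If every $D$ of the vectors $v_1,\dots,v_n\in\mathbb R^D$ are linearly independent, then for some invertible $F$ the unit vectors $u_j=Fv_j/\|Fv_j\|$ satisfy $\sum_ju_ju_j^\top=(n/D)\,\mathrm{Id}$.

Apply it to $v_j=(1,j,\dots,j^{D-1})$, and take $\pi_j$ proportional to $1/\|Fv_j\|$. The columns of the matrix with rows $\sqrt{D/n}\,u_j^\top$ form an orthonormal basis of $V$. Hence $\Pi_{ij}=(D/n)\langle u_i,u_j\rangle$. Since $\pi\in V$, we also have $\pi_j=\sum_i\Pi_{ji}\pi_i\le D/n$. ∎

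Each label will own a block of predicates. The next lemma specifies the expectation $c_I(j)$, under label $j$, of a product of predicates that meets the set $I$ of blocks. Condition (ii) is forced because block $j$ will be all true under label $j$.

**Lemma 4.** *Let $\Pi$ be an orthogonal projection in $\mathbb R^n$ with diagonal entries at most $\beta\le1/(4r)$. Put $c_\emptyset=(1,\dots,1)$. There are vectors $c_I\in\mathbb R^n$, for $I\subseteq[n]$ with $1\le|I|\le r$, such that*

- *(i) $\Pi c_I=0$;*
- *(ii) $c_I(j)=c_{I\setminus\{j\}}(j)$ for $j\in I$;*
- *(iii) $\sum_{|I|=k,\ j\notin I}c_I(j)^2\le(4r\beta)^k$ for all $j$ and $1\le k\le r$.*

*Proof.* We use induction on $|I|$. The principal submatrix of $\Pi$ on $I$ is positive semidefinite with trace at most $1/4$. So there is a unique vector $u_I$ supported on $I$ with

$$u_I(i)-(\Pi u_I)(i)=c_{I\setminus\{i\}}(i)\qquad(i\in I).\tag{2}$$

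Then $c_I=u_I-\Pi u_I$ satisfies (i) and (ii). For (iii), put

$$X_k=\max_j\sum_{|I|=k,\ j\notin I}c_I(j)^2,\qquad Y_k=\max_i\sum_{|I|=k,\ i\in I}u_I(i)^2,$$

so that $X_0=1$. By Cauchy–Schwarz and $\sum_l\Pi_{jl}^2=\Pi_{jj}$, every $j$ satisfies

$$\sum_{|I|=k}(\Pi u_I)(j)^2\le k\sum_l\Pi_{jl}^2\sum_{|I|=k,\ l\in I}u_I(l)^2\le r\beta Y_k .$$

Since $c_I(j)=-(\Pi u_I)(j)$ for $j\notin I$, this gives $X_k\le r\beta Y_k$. Combined with (2), it also gives $Y_k\le2X_{k-1}+2r\beta Y_k$, and so $Y_k\le4X_{k-1}$. Therefore $X_k\le4r\beta X_{k-1}$. ∎

We now realize these expectations by distributions over traces. Let $w=4r+2$ and $d=nw$, and split $[d]$ into $n$ blocks of size $w$. For $A\subseteq[d]$, write $\chi_A(z)=\prod_{i\in A}z_i$, and let $I(A)$ be the set of blocks that $A$ meets.

**Lemma 5.** *If $\beta=2^{-16r}$ in Lemma 4, there are distributions $\mu_1,\dots,\mu_n$ on $\{\pm1\}^d$ with two properties. The support of $\mu_j$ is the set of valuations in which block $j$ is the only all-true block. Moreover, $\mathbb E_{\mu_j}\chi_A=c_{I(A)}(j)$ whenever $|A|\le r$.*

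*Proof.* Fix $j$ and consider only the coordinates outside block $j$. Let $Z$ be the set of their valuations with no all-true block. Define a distribution $\lambda$ independently on each block, as follows. Pick a random coordinate and give it a random value. Set the other $4r+1$ coordinates uniformly, subject to an odd number of them being false. Then $\lambda$ has support $Z$, and any $4r$ coordinates are uniform under $\lambda$.

Let $A$ range over the nonempty sets of at most $r$ of these coordinates. At most $2^{w|I|}$ of them have $I(A)=I$, so (iii) gives

$$\sum_Ac_{I(A)}(j)^2\le\sum_{k\ge1}(2^w4r\beta)^k\le2^{w+3}r\beta\le9^{-r}/4.\tag{3}$$

We claim that some distribution $\mu'$ on $Z$ has $\mathbb E_{\mu'}\chi_A=2c_{I(A)}(j)$ for all these $A$. Otherwise, a separating hyperplane gives a polynomial $f=f_\emptyset+\sum_Af_A\chi_A$ that is nonnegative on $Z$ and satisfies

$$f_\emptyset+2\sum_Af_Ac_{I(A)}(j)<0.\tag{4}$$

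The first four moments of $f$ under $\lambda$ equal those under the uniform distribution. Let $\|f\|$ be the Euclidean norm of its coefficients. Bonami's inequality [6, Ch. 9] states that $\mathbb Ef^4\le9^r\|f\|^4$ for polynomials of degree at most $r$. Since $f\geq0$ on $Z$, Hölder's inequality gives

$$\|f\|^2=\mathbb E_\lambda f^2\le(\mathbb E_\lambda f)^{2/3}(\mathbb E_\lambda f^4)^{1/3}.$$

Hence $\|f\|\le3^rf_\emptyset$. By (3) and Cauchy–Schwarz, the left side of (4) is at least $f_\emptyset-3^{-r}\|f\|\ge0$, a contradiction.

Let $\mu_j$ be $(\mu'+\lambda)/2$, extended by setting block $j$ to true. It has the required expectations on sets that avoid block $j$. Condition (ii) gives them on all other sets. ∎

*Proof of Theorem 2.* We take $C$ large enough for each estimate below.

**Parameters.** Put $\beta=2^{-16r}$, $D=\min\{\lfloor\beta K\rfloor,\lceil\ln m\rceil\}$ and $n=D/\beta$. Then $n\le K$ and $d=nw\le m^{1/4}$. Lemma 1 gives $2^{Cr}\ln m\le4De^{3H_D/D}$. Since $D\le2\ln m$, we get

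$$H_D/D\ge\tfrac13\ln(2^{Cr}/8)\ge4\ln(25/\beta)\ge4r.$$

If $D=\lceil\ln m\rceil$, this implies $H_D\ge4r\ln m$. Otherwise $D\ge\beta K/2$, and Lemma 1 gives $H_D\ge\beta H_K/2\ge4r\ln m$. In both cases,

$$(25n/D)^De^{-H_D/2}\le e^{-H_D/4}\le m^{-r}.\tag{5}$$

**Instances.** Take $\pi$ and $\Pi$ from Lemma 3, and $\mu_1,\dots,\mu_n$ from Lemma 5. For an injection $\iota:[d]\to[m]$, define a distribution $P_\iota$ as follows. Draw $j\sim\pi$ and $z\sim\mu_j$. Set $x_{\iota(i)}=z_i$, set all other predicates uniformly, and let $y=j+\xi$.

For $j<n$, let $\varphi_j$ be the conjunction of the predicates in the image of block $j$. Put $\varphi_n=\texttt{true}$ and $t_j=j$. The trace drawn above has label $j$, so $P_\iota$ is a valid instance. Let $P_0$ have the same law of $y$, with $x$ uniform and independent of $y$.

**One query.** Expand a query as $q(x,y)=\sum_{S\subseteq[m]}q_S(y)\chi_S(x)$. Parseval's identity gives $\sum_Sq_S(y)^2\le1$ for every $y$. We have

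$$\mathbb E_{P_\iota}q-\mathbb E_{P_0}q=\sum_{\emptyset\ne A\subseteq[d]}\ \sum_j\pi_j\,(\mathbb E_{\mu_j}\chi_A)\;\mathbb E\,q_{\iota(A)}(j+\xi).\tag{6}$$

Suppose $|A|\le r$. Since $c_{I(A)}\perp V$, the sequence $a_j=\pi_j\mathbb E_{\mu_j}\chi_A$ satisfies the hypotheses of Lemma 2. By (5), each such set contributes at most $m^{-r}$ in absolute value. There are at most $d^r\le m^{r/4}$ of them.

Now let $\iota$ be uniformly random. For $|A|=k$ and every $y$, Cauchy–Schwarz gives $\mathbb E_\iota|q_{\iota(A)}(y)|\le\binom mk^{-1/2}$. Since $k!\ge k^{k/2}$, the sets of size $k$ contribute, in expected absolute value, at most

$$\binom dk\binom mk^{-1/2}\le\frac{d^k}{k!}\Big(\frac km\Big)^{k/2}\le m^{-k/4}.\tag{7}$$

Using (7) for $k>r$, we conclude that

$$\mathbb E_\iota\big|\mathbb E_{P_\iota}q-\mathbb E_{P_0}q\big|\le m^{-3r/4}+2m^{-(r+1)/4}\le m^{-r/4}.$$

**The learner.** Take a learner with at most $m^{r/10}$ queries of tolerance at least $m^{-r/10}$, and answer every query according to $P_0$. Its queries and its output $h$ are then independent of $\iota$. By Markov's inequality and a union bound, all answers are valid for $P_\iota$ except with probability $m^{-r/20}\le1/10$.

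Let $h_j(x)$ indicate that $|h(x)-j|<1/2$, so that $\sum_jh_j\le1$. Expand each $h_j$ as above and use (7) for all $k\ge1$. The expected accuracy of $h$ under $P_\iota$ is at most

$$\sum_j\pi_j\big(\mathbb E_{P_0}h_j+2m^{-1/4}\big)\le\beta+2m^{-1/4}\le1/1000.$$

So the accuracy reaches $0.01$ with probability at most $1/10$. Consider the oracle for $P_\iota$ that returns the $P_0$ answer whenever that answer is valid. For some $\iota$, the learner succeeds against this oracle with probability at most $1/5$. ∎

## 4 Discriminant Analysis

We give three learners. The first ignores computation, the second matches the threshold of Theorem 2, and the third matches its exponent for short conjunctions.

### 4.1 Maximum Likelihood Approach

**Proposition 1.** *For Gaussian noise of variance $\sigma^2$, maximum likelihood over timed discriminants with discretized times reaches error $\varepsilon$ with probability $2/3$ from*

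$$N=O\big((1+\sigma^2)K(m+\ln(B/\varepsilon))/\varepsilon\big)$$

*traces, each measured once.*

*Proof.* Center the noise, and restrict the times to multiples of $\delta=\sqrt\varepsilon/8$ in $[0,B]$. The logarithm of the number of candidates is $O(K(m+\ln(B/\varepsilon)))$. Some candidate $h^*$ has $|h^*-t|\le\delta$ everywhere.

Let $h$ have error above $\varepsilon$. Put $Z=(y-h(x))^2-(y-h^*(x))^2$ and $s=1/(8+8\sigma^2)$. The Gaussian moment generating function gives

$$\mathbb E[e^{-sZ}\mid x]\le\exp\big(-s(h(x)-t(x))^2/2+2s\delta^2\big).$$

Hence $\mathbb Ee^{-sZ}\le e^{2s\delta^2}(1-\varepsilon s/16)\le e^{-\varepsilon s/32}$. So the likelihood of $h$ is at least that of $h^*$ with probability at most $e^{-N\varepsilon s/32}$. A union bound finishes the proof. ∎

For Gaussian noise of polynomial size, the obstacle in Theorem 2 is therefore computational.

### 4.2 Deconvolution Approach

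**Theorem 3.** *An SQ learner of cost $\mathrm{poly}(m,B,1/\varepsilon,e^{H_K})$ outputs a timed discriminant with at most $K$ labels and error at most $\varepsilon$.*

A *signal of bandwidth $b$* is the Fourier transform $f$ of a finite complex measure on $[-b,b]$. Let $\|f\|$ be the total variation of that measure. Then $|f|\le\|f\|$ and $|f'|\le b\|f\|$. Under products, bandwidths add and the norm is submultiplicative. For a finite set $T$, put $\rho_T(u)=\min\{1,\mathrm{dist}(u,T)\}$. Write $H=H_K$ and $W=900K^4e^{12H}$.

**Lemma 6.** *There is $b\le18$ with $\eta(b)\le1296H$ and the following property. For every set $T$ of at most $K$ points that are at least $1$ apart, some real signal $Q_T$ of bandwidth $b$ and norm at most $W$ vanishes on $T$ and satisfies $Q_T\ge\rho_T^2$.*

*Proof.* For $T=\emptyset$, take $Q_T=1$. Otherwise, let $\omega_0$ attain $H$.

*Case $\omega_0\le1/2$.* Put $b=\omega_0$, $a=b/K$ and $k=|T|$. The $l$-th nearest point of $T$ to any $u$ is at distance at least $(l-1)/2$. Therefore

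$$\prod_{t\in T}\big(1-\kappa_a(u-t)\big)\ge\rho_T(u)^2\Big(\frac{b^2}{52}\Big)^k\Big(\frac{(k-1)!}{K^k}\Big)^2\ge\frac{\rho_T(u)^2}{K^2}\Big(\frac{b^2}{52e^2}\Big)^K .$$

Here we used $(k-1)!/K^k\ge K!/K^{K+1}\ge e^{-K}/K$. The product vanishes on $T$, has bandwidth $b$, and has norm at most $2^K$. Rescaling it gives $Q_T$ with norm at most

$$K^2(104e^2/b^2)^K\le K^2b^{-12K}\le K^2e^{12H}.$$

*Case $\omega_0>1/2$.* Put $b=18$. Then $\eta(b)\le36^2\eta(\omega_0)\le1296H$ by (N1). The matrix $(\kappa_6(t-t'))_{t,t'\in T}$ has unit diagonal, and its off-diagonal row sums are at most $\frac29\sum_{l\ge1}l^{-2}<\frac12$. Its inverse thus has absolute row sums at most $2$. This gives real signals $f_t$ of bandwidth $6$ and norm at most $2$, with $f_t(t)=1$ and $f_t=0$ on $T\setminus\{t\}$. Define

$$Q_T(u)=52K^2\Big[\Big(1-\sum_tf_t(u)\Big)^2+\sum_tf_t(u)^2\big(1-\kappa_6(u-t)\big)\Big].$$

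This signal vanishes on $T$, has bandwidth $18$, and has norm at most $884K^4$. At any $u$, either the first square is at least $1/4$, or some $f_t(u)\ge1/(2K)$. In both cases $Q_T(u)\ge\rho_T(u)^2$. ∎

The signals $Q_T$ appear only in the analysis. The learner itself solves linear programs. From now on, $T$ is the set of target times and $J_j=[t_j-\frac1{10},\,t_j+\frac1{10}]$.

**Lemma 7.** *Let $E$ be an efficiently decidable set of traces and let $0<\gamma<1$. At cost $\mathrm{poly}(m,B,1/\gamma,e^H)$, one can compute a finitely supported measure $\nu_E$ such that*

$$\nu_E\Big(\mathbb R\setminus\bigcup_jJ_j\Big)\le\gamma,\qquad\big|\nu_E(J_j)-\Pr[x\in E,\ \text{label }j]\big|\le\gamma\quad\text{for all }j.$$

*Proof.* Let $\mu=\sum_j\Pr[x\in E,\text{ label }j]\,\delta_{t_j}$, and put $\delta=\gamma^2/(10^4W^3)$. Take a grid of frequencies in $[-b,b]$ with spacing at most $\delta/B$. By (1), two queries of tolerance $\delta e^{-\eta(b)}/2$ give an estimate $z_\omega$ within $\delta$ of $\hat\mu(\omega)$ at each grid frequency.

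Take also a grid of times in $[0,B]$ with spacing at most $\delta/18$. By linear programming, find a nonnegative measure $\nu_E$ on this grid, of mass at most $1$, such that the real and imaginary parts of every $\hat\nu_E(\omega)-z_\omega$ lie in $[-2\delta,2\delta]$. Rounding $\mu$ to the grid shows that a solution exists.

Both $\hat\mu$ and $\hat\nu_E$ are $B$-Lipschitz, so they differ by at most $6\delta$ throughout $[-b,b]$. Hence every signal $f$ of bandwidth $b$ satisfies

$$\Big|\int f\,d\nu_E-\int f\,d\mu\Big|\le6\delta\|f\|.$$

Taking $f=Q_T$ gives $\int\rho_T^2\,d\nu_E\le6\delta W$. The mass outside the intervals $J_j$ is thus at most $600\delta W\le\gamma$.

Next take $f=Q_{T\setminus\{t_j\}}/Q_{T\setminus\{t_j\}}(t_j)$. It has norm at most $W$, equals $1$ at $t_j$, and vanishes on the rest of $T$. We have $|f-1_{J_j}|\le18W\rho_T$. Inside the intervals this follows from $|f'|\le18W$, and outside them from $\rho_T\ge1/10$. By Cauchy–Schwarz,

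$$|\nu_E(J_j)-\mu(\{t_j\})|\le6\delta W+18W\sqrt{6\delta W}\le\gamma.\qquad∎$$

*Proof of Theorem 3.* Put $\gamma=\varepsilon/(10K(m+K))$.

**Finding the times.** Apply Lemma 7 to the set of all traces. Call $u$ *heavy* if the resulting measure gives mass above $\gamma$ to $[u-\frac1{10},u+\frac1{10}]$. Every heavy point is within $1/5$ of some $t_j$. Choose a maximal set of heavy points at pairwise distances above $1/2$. At most one of them is near each $t_j$. If there is one, call it $s_j$ and call the label $j$ *found*.

If label $j$ has probability above $2\gamma$, then $t_j$ is heavy. Some $s_l$ then lies within $1/2$ of $t_j$, which forces $l=j$. So every such label is found.

For a found label $j$, the interval $[s_j-\frac12,s_j+\frac12]$ contains $J_j$ and misses every other $J_l$. Its $\nu_E$-mass, which we denote by $e(E,j)$, is within $2\gamma$ of $\Pr[x\in E,\text{ label }j]$.

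**Finding the conjunctions.** For each found $j$, let $\psi_j$ be the conjunction of all $p_i$ with $e(\neg p_i,j)\le2\gamma$. Every conjunct of $\varphi_j$ passes this test, so $\psi_j$ implies $\varphi_j$. Also, $\Pr[\neg\psi_j,\text{ label }j]\le4m\gamma$.

**Finding the order.** For distinct found labels, require $j$ to precede $l$ if $e(\psi_l,j)>2\gamma$. In that case some trace with label $j$ satisfies $\varphi_l$, so $j<l$ in the target. The requirements are therefore acyclic. Sort the found labels accordingly, give label $j$ the formula $\psi_j$ and the time $s_j$, and replace the last formula by $\texttt{true}$.

A trace is mispredicted only if its label was not found, or it violates its own formula, or it satisfies an earlier one. These events have probabilities at most $2K\gamma$, $4mK\gamma$ and $4K^2\gamma$, whose sum is at most $\varepsilon$. The learner uses Lemma 7 at most $1+m+K$ times. ∎

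*Proof of Theorem 1.* If $H_K=O(\log m)$, apply Theorem 3. Otherwise, pass to a subsequence on which $H_K/\ln m\to\infty$ and on which $K$ either tends to infinity or stays bounded. In the first case, Theorem 2 applies with $r\to\infty$.

In the second case, $H_1/\ln m\to\infty$ by Lemma 1. Apply Lemma 2 with $n=2$, $D=1$ and $a=(\frac12,-\frac12)$. It shows that the laws of $\xi$ and $1+\xi$ are at total variation distance $m^{-\omega(1)}$. An oracle of inverse polynomial tolerance can then answer identically for the constant running times $0$ and $1$. No hypothesis has error below $1/2$ for both. ∎

### 4.3 Enumeration Approach

For short conjunctions, the greedy decision list learner of Rivest [7], in the SQ form of Kearns [2], adapts to our setting.

**Proposition 2.** *Suppose every target conjunction has at most $w$ predicates, and $\eta(\omega)\le1$ for a given $\omega\in(0,1/B]$. Then an SQ learner of cost $\mathrm{poly}(m^w,1/\omega,1/\varepsilon)$ outputs a decision list of error at most $\varepsilon$.*

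*Proof.* For $s\in[0,B]$, let $L(E,s)=\mathbb E[1_E(x)(1-\cos\omega(t(x)-s))]$. By (1), three queries of tolerance $\Theta(\tau)$ estimate $L(E,s)$ to within $\tau$ for all $s$. Since $\omega B\le1$,

$$L(E,s)\ge(\omega^2/12)\Pr[x\in E,\ |t(x)-s|\ge1/2].$$

For an unused conjunction of at most $w$ predicates, let $E$ be the set of traces that satisfy it and no conjunction already listed. Append any such conjunction, with time $s$, whose estimate is at most $\tau$. The first unused target formula always qualifies, since its own time gives $L=0$. Stop after appending $\texttt{true}$. There are at most $(m+1)^w$ steps, and each adds error at most $24\tau/\omega^2$. Choose $\tau$ accordingly. ∎

Suppose that $1/\omega\le m^{O(1)}$, $w\ge6$ and $\min\{m,K,H_K/\ln m\}\ge2^{Cw}$. By Theorem 2 and Proposition 2, the optimal SQ cost for constant error is then $m^{\Theta(w)}$. So enumerating conjunctions is optimal up to a constant factor in the exponent.

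## 5 Case Study: Choosing the Number of Measurements

**Research Question.** If every trace is timed $M$ times with independent noise, for which $M$ does an efficient SQ learner exist? We apply Theorem 1 to the noise of the average.

**Findings for Gaussian Jitter.** Let one measurement have variance $\sigma^2$ and put $v=\sigma^2/M$. Then $H_K=v/2$ for $v\le K$, and $H_K=\frac K2(1+\ln(v/K))$ for $v\ge K$. Thus $H_K$ is within a factor $2$ of $K\ln(1+v/K)$.

**Corollary 1.** *Under Gaussian noise, an efficient SQ learner exists if and only if*

$$K\ln\Big(1+\frac{\sigma^2}{MK}\Big)=O(\log m).$$

*For $K\ge\ln m$, this is equivalent to $\sigma^2/M=O(\log m)$. The same holds if the learner sees all $M$ measurements.*

*Proof.* The first two claims follow from Theorem 1 and Lemma 1. For the last, the deviations from the average are independent of the trace and the average, and their law is known. Integrating them out turns any query into a query about the average. ∎

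Rounding the averages correctly on $m^{\Theta(1)}$ traces takes $M$ of order $\sigma^2\log m$. Corollary 1 saves a factor of $\log^2m$ and shows that no larger order of saving is possible when $K\ge\ln m$. For bounded $K$, one measurement handles any polynomial variance.

**Findings for Exponential Delays.** Let $K=B=m$, and let each measurement suffer an exponential delay of mean $m$. The average has

$$\eta(1)=\frac M2\ln(1+m^2/M^2).$$

This is $\Theta(M\log m)$ for $M\le\sqrt m$, is $\Omega(\sqrt m)$ for $\sqrt m\le M\le m$, and is $\Theta(m^2/M)$ for $M\ge m$. Theorem 1 and Lemma 1 give the following.

**Corollary 2.** *In this setting, an efficient SQ learner that sees only the averages exists if and only if $\min\{M,\ m^2/(M\ln m)\}=O(1)$.*

So one measurement per trace suffices, while the average of $\lceil\ln m\rceil$ or of $m$ measurements does not. Averaging reduces the variance, but it also destroys the high frequencies that separate adjacent labels. An analyst should keep the raw measurements.

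**Findings for Heavy Tails.** For Cauchy noise of scale $\sigma$, the average has $\eta(1)=\sigma$ for every $M$. When $K\ge\ln m$, efficient SQ learning from averages is possible exactly when $\sigma=O(\log m)$.

**Threats to Validity.** The lower bounds concern the worst-case distribution of traces and apply to SQ learners. Some algorithms, notably Gaussian elimination, fall outside this model [8]. The supports in Lemma 5 satisfy no exact parity constraint, but we prove no lower bound for general algorithms. We have not optimized the exponent in Theorem 3.

## 6 Related Work

**Trace-Set Discrimination.** Conjunctive discriminants and the protocol of repeated measurements come from [1]. That paper proves NP-hardness for arbitrary label distributions and solves instances by integer programming. We are not aware of earlier bounds on the number of measurements needed for efficient learning.

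**Learning with Label Noise.** Kearns [2] showed that SQ learners tolerate random noise on binary labels. For several labels, a standard remedy is to invert the noise matrix [9], of which (1) is a continuous form.

The closest result is by Diakonikolas, Ma, Ren and Tzamos [10]. They prove superpolynomial SQ lower bounds for multiclass linear classifiers under specially constructed, singular noise matrices. A conjunctive discriminant is such a classifier: its label maximizes $-j-K\cdot(\text{number of false conjuncts of }\varphi_j)$. Theorem 2 therefore also gives hardness for multiclass linear classifiers, now under ordinary additive noise, which is an injective channel. For discriminants, it comes with a matching algorithmic threshold. Polynomial gaps between statistical and efficient sample sizes under additive response noise are studied in [11, 12].

**Deconvolution.** That Gaussian noise is harder to remove than exponential-type noise is classical [13]. Recovering point masses by convex programming, with a bandlimited certificate in the analysis, comes from super-resolution [14, 15]. These results concern estimating a distribution. In contrast, our targets are statistically easy by Proposition 1, and the decay of $\hat\xi$ governs computation. The choice of conjunctions in Theorem 3 is Valiant's elimination rule [16].

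**Lower Bound Techniques.** Hiding a moment-matching distribution follows [17], and averaging Fourier coefficients over the hidden embedding follows [18]. The use of duality with hypercontractivity in Lemma 5 follows [19, 20]. The concentration estimate in Lemma 2 is Esseen's [21]. The main new ingredient is the construction in Lemmas 3–5. It defines every label by a conjunction while making all low-degree statistics orthogonal to low-degree polynomials in the running time.

## 7 Conclusion

**Summary.** Under self-decomposable timing noise, conjunctive discriminants are efficiently learnable by statistical queries exactly when the blur is $O(\log m)$. This determines the order of the number of measurements needed per trace under Gaussian noise. It also shows that averaging can be harmful under exponential delays.

**Future Work.** Let $R=H_K/\ln m\ge2$. For $K,m\ge R$, our bounds on the cost of learning unrestricted conjunctions are $m^{\Omega(\log R)}$ and $m^{O(R)}$, and closing this gap is open. It is also open whether the same threshold holds for all polynomial-time learners under a standard cryptographic assumption.

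## References

1. S. Tizpaz-Niari, P. Černý, B.-Y. E. Chang, S. Sankaranarayanan, A. Trivedi. Discriminating traces with time. TACAS, 2017. arXiv:1702.07103.
2. M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM 45, 1998.
3. K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.
4. M. Yamazato. Unimodality of infinitely divisible distribution functions of class L. Ann. Probab. 6, 1978.
5. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. 65, 2002.
6. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
7. R. Rivest. Learning decision lists. Machine Learning 2, 1987.
8. A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. J. ACM 50, 2003.
9. G. Patrini, A. Rozza, A. Menon, R. Nock, L. Qu. Making deep neural networks robust to label noise: a loss correction approach. CVPR, 2017.
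10. I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.
11. I. Diakonikolas, C. Gao, D. Kane, J. Lafferty, A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665, 2025.
12. L. Defilippis, F. Krzakala, B. Loureiro, A. Maillard. A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896, 2026.
13. J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. Ann. Statist. 19, 1991.
14. Y. de Castro, F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. J. Math. Anal. Appl. 395, 2012.
15. E. Candès, C. Fernandez-Granda. Super-resolution from noisy data. J. Fourier Anal. Appl. 19, 2013.
16. L. Valiant. A theory of the learnable. Commun. ACM 27, 1984.
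17. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
18. I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. NeurIPS, 2023.
19. P. Austrin, J. Håstad. Randomly supported independence and resistance. SIAM J. Comput. 40, 2011.
20. R. O'Donnell, Y. Zhao. On closeness to k-wise uniformity. RANDOM, 2018.
21. C.-G. Esseen. On the concentration function of a sum of independent random variables. Z. Wahrscheinlichkeitstheorie verw. Gebiete 9, 1968.
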